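# A Short Proof of Learnability from Local Walks on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits whose arms are the vertices of a graph with changing edges, and whose learner moves along at most one edge per round. Chakraborty, Rege, Monteleoni, and Chen proved that, under a sliding-window spectral condition, random-walk exploration identifies the best arm and yields logarithmic regret. We give a shorter proof of their main theorem. It uses Hoeffding's inequality and one elementary bound on the generating function of a visit count, and it needs no mixing time, thinning, or concentration of visit counts. The result is also stronger: the window length enters the exploration budget additively, and a logarithmic factor disappears. The same bound handles navigation and confidence-based stopping, and a short supplement covers reward-aware exploration.

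## I. Introduction

In a stochastic multi-armed bandit, a learner must discover the best of several arms from the rewards of the arms it plays. When the arms are places, such as sensors served by a mobile collector, the learner also has to travel between them. If the connections change over time, it may wait a long time to sample an arm, and wait again to return to the one it prefers.

Chakraborty, Rege, Monteleoni, and Chen [1] gave a condition on the graph sequence under which a plain random walk overcomes both obstacles. Their main theorem [1, Theorem 1] concerns LEX, an algorithm that walks for a fixed number of rounds and then commits to the empirical leader. The proof passes through four lemmas: spectral contraction, total-variation mixing, a Chernoff bound for adapted variables, and a visitation bound along a thinned trajectory. It then estimates the means on the event that every arm has been visited often. A fifth lemma treats navigation by a coupling and geometric trials.

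Our starting point is that the visit counts need not be shown to concentrate. Given the trajectory, an arm with gap $\Delta$ and $N$ samples misleads the learner with probability at most $z^N$, where $z=e^{-\Delta^2/2}$. The quantity to control is therefore $\mathbb E[z^N]$. This expectation is given by a product of matrices, one per round, and the triangle inequality bounds the norm of each factor. Taking $z=0$ in the same bound gives the navigation time. The norm estimate is borrowed from the theory of expander walks ([2], [3]; see Appendix A).

Section III states the results and compares them with those of [1]. The whole proof of the main theorem is the lemma in Appendix B and the first proof in Appendix C. Appendices D and E recover the other three algorithmic theorems of [1].

## II. Model and Problem Formulation

This section recalls the setting of [1] and extracts the two consequences of its assumption that the proofs use.

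### A. Bandits with local movement

There are $n\ge2$ arms, forming a set $A$. Arm $a$ gives independent rewards from a fixed distribution on $[0,1]$ with mean $\mu(a)$. The best arm $a^\star$ is unique. Put $\Delta(a)\triangleq\mu(a^\star)-\mu(a)$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps of the suboptimal arms.

Round $t\ge1$ has an undirected graph $G_t$ on $A$. From its position $a_{t-1}$, the learner sees its neighbors in $G_t$ and either stays or moves to one of them. It then receives a reward $r_t$ from its new position $a_t$. The start $a_0$ is arbitrary. The graphs are independent of the rewards and of the learner's randomness, so we condition on them and treat them as fixed.

The regret is $R(T)\triangleq\sum_{t\le T}(\mu(a^\star)-r_t)$, and $\mathbb E[R(T)]=\sum_{t\le T}\mathbb E[\Delta(a_t)]$.

### B. The condition on the walk

The *canonical walk* chooses uniformly among the available moves:

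$$
U_t(u,v)\triangleq\frac{\mathbf 1\{v=u\text{ or }uv\in G_t\}}{1+\deg_t(u)}.
$$

Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $U_t$. Its absolute spectral gap is $\gamma_t\triangleq1-\max\{|\lambda_2|,|\lambda_n|\}\in[0,1]$.

**Definition 1** (Common-stationary sliding-window mixing [1]). Let $W\ge1$ be an integer and let $\rho,\gamma\in(0,1]$. The sequence $\{G_t\}_{t\ge1}$ is *$(W,\rho,\gamma,\pi)$-mixing* if all the $U_t$ are reversible with respect to one distribution $\pi$, and $\gamma_t\ge\gamma$ in at least $\lceil\rho W\rceil$ of any $W$ consecutive rounds.

We assume this throughout. Any $m$ consecutive rounds contain $\lfloor m/W\rfloor$ disjoint windows, so

$$
\gamma_{s+1}+\dots+\gamma_{s+m}\ge\rho\gamma(m-W)\qquad(s,m\ge0).\tag{1}
$$

A kernel $U_t$ with $\gamma_t>0$ has only one stationary distribution. By detailed balance, it is proportional to $1+\deg_t\in[1,n]$. Hence $\pi_*\triangleq\min_a\pi(a)$ satisfies

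$$
n^{-2}\le\pi_*\le1/2.\tag{2}
$$

### C. Scope and parameters

Let $g(a)\triangleq\Delta(a)$ for $a\ne a^\star$, and $g(a^\star)\triangleq\Delta_{\min}$. Fix $\delta\in(0,1)$ and set

$$
\Lambda\triangleq\max_{a\in A}\frac1{\pi(a)g(a)^2},\qquad \ell\triangleq\log\frac{4nT}{\delta}.
$$

The theorems of [1] are expressed through

$$
\Psi_{\rm LEX}\triangleq\Lambda\log\frac{2n}\delta,\qquad
\Psi_{\rm CB}\triangleq\Lambda\ell,\qquad
\tau_0\triangleq W+\Big\lceil\frac2{\rho\gamma}\log\frac1{\pi_*}\Big\rceil .
$$

Their exploration lengths have the form $\tau_0\lceil C\Psi\rceil$ for a universal constant $C$. By (2), $\tau_0\ge W+1/(\rho\gamma)$, so

$$
W+\Big\lceil\frac{C\Psi}{\rho\gamma}\Big\rceil\le\tau_0\lceil C\Psi\rceil.\tag{3}
$$

For the canonical walk, we show that the left side already suffices. The algorithms and assumptions are exactly those of [1].

## III. Exploration, Commitment, and Navigation

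Each algorithm first explores. It records the number $\varphi_t(a)$ of visits to $a$ in rounds $1,\dots,t$ and the empirical mean $\hat\mu_t(a)$, which is $0$ for an unvisited arm. When it stops, it commits to an empirical leader $\hat a^\star$. From then on it plays $\hat a^\star$ whenever that move is available, and otherwise takes a canonical step. We write $R_{\rm learn}$ and $R_{\rm nav}$ for the regret of the two phases. Each round costs at most $1$, so $R_{\rm learn}$ never exceeds the length of exploration.

Every identification guarantee below comes from bounding one quantity,

$$
M_t\triangleq\sum_{a\in A}\mathbb E\big[e^{-g(a)^2\varphi_t(a)/2}\big].\tag{4}
$$

In (4) and in the identification proofs, positions, counts, and means refer to the run in which exploration continues to round $T$. This run agrees with the algorithm until it stops, so it determines both the stopping time and the output.

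### A. LEX: a fixed budget

LEX follows the canonical walk for $T_{\exp}\le T$ rounds and then commits.

**Theorem 1** (LEX). *For every budget $T_{\exp}\le T$,*

$$
\Pr(\hat a^\star\ne a^\star)\le n^2\exp\Big(-\frac{\rho\gamma\,(T_{\exp}-W)}{4\Lambda}\Big).
$$

*In particular, if $T_{\exp}\ge W+8\Psi_{\rm LEX}/(\rho\gamma)$, then with probability at least $1-\delta$ we have $\hat a^\star=a^\star$ and $R_{\rm learn}\le T_{\exp}$.*

By (3), this contains [1, Theorem 1] with $C=8$. It also lowers the coefficient of $C\Psi_{\rm LEX}$ from $\tau_0$ to $1/(\rho\gamma)$, which is a factor of at least $\rho\gamma W+2\log n$.

The proof has two steps. Hoeffding's inequality shows that the error probability is at most $M_{T_{\exp}}$, and the generating-function bound of Appendix B estimates each term of that sum. The same bound controls the second phase.

**Lemma 1** (Navigation). *From any node and any starting time, the number $\tau_{\rm hit}$ of navigation rounds needed to reach a target $b$ satisfies*

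$$
\mathbb E[\tau_{\rm hit}]\le h(b)\triangleq W+1+\frac{2+\log(1/\pi_*)}{\rho\gamma\,\pi(b)}\le\frac{2\tau_0}{\pi(b)}.
$$

*Consequently, $\mathbb E[R_{\rm nav}\mid\hat a^\star=a^\star]\le\Delta_{\max}h(a^\star)$.*

**Corollary 1** (Expected regret). *If an algorithm of the above form commits to $a^\star$ by round $t$ with probability at least $1-\delta$, then*

$$
\mathbb E[R(T)]\le t+\Delta_{\max}h(a^\star)+\delta T.\tag{5}
$$

*For $T\ge2$ and $\delta=T^{-2}$, LEX with budget $\min\{T,\,W+\lceil8\Psi_{\rm LEX}/(\rho\gamma)\rceil\}$ satisfies*

$$
\mathbb E[R(T)]=O\Big(W+\frac{\Lambda\log(nT)}{\rho\gamma}\Big).\tag{6}
$$

Every sequence satisfying Definition 1 therefore admits sublinear regret. For regular snapshots $\Lambda=n/\Delta_{\min}^2$, and the two bounds are

$$
O\Big(W+\frac{n\log(nT)}{\rho\gamma\,\Delta_{\min}^2}\Big)\ \text{ here},\qquad
O\Big(\Big[W+\frac{\log n}{\rho\gamma}\Big]\frac{n\log(nT)}{\Delta_{\min}^2}\Big)\ \text{ in [1]}.
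$$

### B. CB-LEX: stopping from the data

CB-LEX also follows the canonical walk, but it needs no budget. Let $w_t(a)\triangleq\sqrt{\ell/(2\varphi_t(a))}$, with $w_t(a)\triangleq1$ for an unvisited arm. The algorithm stops at the first round $\sigma$ in which the empirical leader $b$ satisfies

$$
\hat\mu_\sigma(b)-w_\sigma(b)\ge\hat\mu_\sigma(a)+w_\sigma(a)\qquad\text{for all }a\ne b,\tag{7}
$$

and it commits to $b$. If no such round occurs, then $\sigma\triangleq T$.

**Theorem 2** (CB-LEX). *If $T\ge T_{\rm nom}\triangleq W+\lceil24\Psi_{\rm CB}/(\rho\gamma)\rceil$, then with probability at least $1-\delta$,*

$$
\hat a^\star=a^\star,\qquad\sigma\le T_{\rm nom},\qquad R_{\rm learn}\le T_{\rm nom}.\tag{8}
$$

By (3), this contains [1, Theorem 2] with $C=24$. By (5), CB-LEX with $\delta=T^{-2}$ also satisfies (6). The proof, in Appendix D, applies Markov's inequality to the sum inside $M_t$.

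### C. RALEX: reward-aware movement

RALEX keeps the stopping rule (7) and explores with the kernel $K_t=\varepsilon_tU_t+(1-\varepsilon_t)S_t$. Here $S_t$ is a softmax of optimistic scores over the available moves. Both $S_t$ and $\varepsilon_t\in[\varepsilon_0,1]$ depend on past rewards, and $\varepsilon_0\in(0,1]$ is fixed. As in [1], the only property used is the entrywise bound $K_t\ge\varepsilon_0U_t$.

**Theorem 3** (RALEX). *Let $\vartheta_0\triangleq\varepsilon_0^{\tau_0}/2$. If $T\ge T_{\rm nom}\triangleq\tau_0\lceil20\Psi_{\rm CB}/\vartheta_0\rceil$, then RALEX satisfies (8) with probability at least $1-\delta$.*

This is [1, Theorem 3] with $C=20$, and (5) gives its expected-regret corollary. The kernel $K_t$ need not preserve $\pi$, so here we keep the blocks used in [1]. The theorem is a special case of the next one.

### D. When the bias helps

Let $\mathcal F_s$ denote the history of the exploration run through round $s$.

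**Theorem 4** (RALEX with block-end bounds). *Fix integers $t_0\ge0$ and $\tau\ge1$, and numbers $\kappa(a)>0$. Suppose that for every arm $a$,*

$$
\Pr(a_{s+\tau}=a\mid\mathcal F_s)\ge\kappa(a)\qquad\text{for }s=t_0,t_0+\tau,\dots\text{ with }s+\tau\le T.\tag{9}
$$

*If*

$$
T\ge T_{\rm nom}\triangleq t_0+\tau\Big\lceil\max_a\frac{20\,\ell}{\kappa(a)g(a)^2}\Big\rceil,
$$

*then RALEX satisfies (8) with probability at least $1-\delta$. Moreover, if $\tau\ge W+\log(2/\pi_*)/(\rho\gamma)$, then (9) holds automatically for every arm with $\kappa(a)\le\varepsilon_0^\tau\pi(a)/2$.*

The gain theorem [1, Theorem 4] is the case $t_0=t_{\rm gain}$ and

$$
\tau=1+W+\Big\lceil\frac1{\rho\gamma}\log\frac2{\pi_*^{3/2}}\Big\rceil .
$$

There, (9) is assumed with improved constants on a subset of the arms, and the automatic value is used on the rest.

## IV. Conclusion

For the canonical walk, identification and navigation are governed by the same generating function, evaluated at $z=e^{-g(a)^2/2}$ and at $z=0$. Bounding it directly shortens the analysis and avoids the loss that comes from keeping only one sample per mixing time. The argument does not improve the factor $\varepsilon_0^{-\tau_0}$ for RALEX, and we leave open whether the form of its softmax kernel allows a better bound.

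## Appendix A. Related work and positioning

Three lines of work bear on this paper. The first is bandit learning on dynamic graphs. The split of regret into learning and navigation appears in [5], and [6] treats Erdős–Rényi and edge-Markovian graphs. Definition 1 and the statements we reprove come from [1], whose proofs are the only earlier ones we know. Our treatment of the adaptive algorithms keeps three devices used there: the run that never stops exploring, rewards drawn in advance for each arm, and the comparison of a RALEX block with a canonical block.

The second line concerns walks on expanders, and it supplies our technique. Bounding an expectation over paths by a product of operator norms goes back to the hitting bound of Ajtai, Komlós, and Szemerédi [7] and the Chernoff bounds of Gillman [8] and Healy [9]. Splitting a walk matrix into a multiple of the averaging operator and a remainder of small norm is due to Rozenman and Vadhan [2]. Vadhan [3] uses this splitting to prove hitting and Chernoff bounds. Lemma 2 below is that argument, applied with a separate gap in each round. Our contribution is to observe that it bounds the bandit error directly, and to derive the shorter proofs and smaller budgets that follow.

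The third line studies general Markov chains. Walks on dynamic graphs with a common stationary distribution are analyzed in [10] and [11]. The closest result is that of Shimizu and Shiraga [11, Lemma 1.11], who multiply norms of killed kernels to bound the probability of avoiding a vertex. This corresponds to $z=0$ below, with a stationary start and a rate expressed through hitting times.

Hoeffding inequalities for Markov chains ([12], with a short proof in [13]) also use operator products, but they do not give Theorem 1 by direct substitution. The time-inhomogeneous bound in [12] becomes vacuous if one snapshot is disconnected. Even with positive gaps, applying it to the visits to $a$ requires order $\pi(a)^{-2}$ rounds, whereas Theorem 1 has order $\pi(a)^{-1}$.

## Appendix B. Technical lemma

Equip $\mathbb R^A$ with the inner product $\langle f,f'\rangle\triangleq\sum_x\pi(x)f(x)f'(x)$, and write $\|\cdot\|$ for the resulting vector and operator norms. Then $\|\mathbf 1\|=1$ and $|f(x)|\le\pi_*^{-1/2}\|f\|$. Let $\Pi f\triangleq\langle f,\mathbf 1\rangle\mathbf 1$. By reversibility, $U_t$ is self-adjoint. It fixes the constants and has norm $1-\gamma_t$ on their orthogonal complement.

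**Lemma 2** (Generating function of a visit count). *Start the canonical walk from any node $x$ at time $s$, and let $N$ count its visits to $a$ in rounds $s+1,\dots,s+m$. For $z\in[0,1]$, with $0^0=1$,*

$$
\mathbb E[z^N]\le\pi_*^{-1/2}\exp\Big(-\tfrac12(1-z^2)\,\pi(a)\,\rho\gamma\,(m-W)\Big).
$$

*Proof.* Let $D$ be the diagonal matrix with entry $z$ at $a$ and $1$ elsewhere, and put $q\triangleq(1-z^2)\pi(a)$. Summing over paths gives

$$
\mathbb E[z^N]=(U_{s+1}D\cdots U_{s+m}D\,\mathbf 1)(x)\le\pi_*^{-1/2}\prod_{t=s+1}^{s+m}\|U_tD\|.
$$

The operator $U_t-\gamma_t\Pi$ multiplies constants by $1-\gamma_t$ and agrees with $U_t$ on their complement, so its norm is $1-\gamma_t$. Also $\|D\|\le1$. Finally, $\Pi Df=\langle f,D\mathbf 1\rangle\mathbf 1$, so $\|\Pi D\|=\|D\mathbf 1\|=\sqrt{1-q}\le1-q/2$. Therefore

$$
\|U_tD\|\le\|(U_t-\gamma_t\Pi)D\|+\gamma_t\|\Pi D\|\le1-\gamma_tq/2\le e^{-\gamma_tq/2}.
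$$

Multiply over $t$ and apply (1). ∎

## Appendix C. Proofs of the results for LEX

We use Hoeffding's inequality [4]: the average of $k$ independent $[0,1]$-valued variables with mean $\mu$ is at least $\mu+\eta$ with probability at most $e^{-2k\eta^2}$, for every $\eta>0$. The same bound holds for the event that it is at most $\mu-\eta$. We also use $1-e^{-u}\ge u/2$ for $u\in[0,1]$.

*Proof of Theorem 1.* Let $t=T_{\exp}$. We may assume $t\ge W$, since otherwise the bound exceeds $1$.

Call $a^\star$ *misleading* if $\hat\mu_t(a^\star)\le\mu(a^\star)-g(a^\star)/2$, and call $a\ne a^\star$ misleading if $\hat\mu_t(a)\ge\mu(a)+g(a)/2$. If no arm is misleading, then

$$
\hat\mu_t(a^\star)>\mu(a^\star)-\Delta(a)/2>\hat\mu_t(a)\qquad\text{for all }a\ne a^\star,
$$

so $\hat a^\star=a^\star$.

The walk ignores the rewards. Given its trajectory, Hoeffding's inequality therefore shows that $a$ is misleading with probability at most $e^{-g(a)^2\varphi_t(a)/2}$. This is trivially true when $\varphi_t(a)=0$. Averaging over trajectories and summing over arms gives $\Pr(\hat a^\star\ne a^\star)\le M_t$.

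Now apply Lemma 2 with $z=e^{-g(a)^2/2}$. We have $1-z^2\ge g(a)^2/2$, and $\pi_*^{-1/2}\le n$ by (2). Hence

$$
M_t\le\sum_{a}n\,e^{-\pi(a)g(a)^2\rho\gamma(t-W)/4}\le n^2e^{-\rho\gamma(t-W)/(4\Lambda)}.\tag{10}
$$

For $t\ge W+8\Psi_{\rm LEX}/(\rho\gamma)$, this is at most $n^2(\delta/2n)^2\le\delta$. ∎

*Proof of Lemma 1.* Under the navigation rule, a step from $u$ to $v\ne b$ has probability either $U_t(u,v)$ or $0$. A path that avoids $b$ is thus no more likely than it is under the canonical walk. With $c\triangleq\rho\gamma\pi(b)/2$, Lemma 2 at $z=0$ gives

$$
\Pr(\tau_{\rm hit}>m)\le\min\{1,e^{-c(m-m_0)}\},\qquad m_0\triangleq W+\frac{\log(1/\pi_*)}{2c}.
$$

Summing over $m\ge0$ and comparing with the integral gives $\mathbb E[\tau_{\rm hit}]\le1+m_0+1/c=h(b)$.

The inequality $h(b)\le2\tau_0/\pi(b)$ follows from $W+1\le2W$ and $2\le3\log2\le3\log(1/\pi_*)$. For the last claim, condition on the history at commitment. Each round before arrival at $a^\star$ has expected cost at most $\Delta_{\max}$, and the learner then stays there. ∎

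*Proof of Corollary 1.* On the stated event, exploration contributes at most $t$ to $\sum_s\Delta(a_s)$. The event is determined at commitment, so navigation contributes at most $\Delta_{\max}h(a^\star)$ in expectation. Off the event, the sum is at most $T$. This proves (5), an inequality that also holds trivially whenever $t>T$.

For (6), take $t=W+\lceil8\Psi_{\rm LEX}/(\rho\gamma)\rceil$ and use Theorem 1. The navigation term is absorbed because $1/\pi(a^\star)\le\Lambda$ and $\log(1/\pi_*)\le2\log n$. ∎

## Appendix D. Proofs of the results for CB-LEX

The following lemma allows movement to depend on the rewards, so it also applies to RALEX.

**Lemma 3** (Confidence-based stopping). *For any exploration rule stopped by (7), and any $t\le T$,*

$$
\Pr(\sigma\le t\text{ and }\hat a^\star=a^\star)\ge1-\delta/2-e^{4\ell}M_t .
$$

*Proof.* Draw $T$ rewards for each arm in advance, and reveal them in order as the arm is visited. Apply Hoeffding's inequality to the $nT$ prefix averages. Except with probability $2nTe^{-\ell}=\delta/2$, we have $|\hat\mu_s(a)-\mu(a)|\le w_s(a)$ for all $a$ and all $s\le T$. For unvisited arms this is automatic. On this event, only $b=a^\star$ can satisfy (7).

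By Markov's inequality, $\sum_ae^{-g(a)^2\varphi_t(a)/2}<e^{-4\ell}$ except with probability $e^{4\ell}M_t$. In that case every arm has $\varphi_t(a)>8\ell/g(a)^2$, and so $w_t(a)<g(a)/4$. When both events hold,

$$
\hat\mu_t(a^\star)-w_t(a^\star)>\mu(a^\star)-\Delta(a)/2>\hat\mu_t(a)+w_t(a)\qquad\text{for all }a\ne a^\star .
$$

Thus $a^\star$ is the leader at round $t$ and satisfies (7), so $\sigma\le t$. ∎

*Proof of Theorem 2.* At $t=T_{\rm nom}$, (10) gives $e^{4\ell}M_t\le n^2e^{-2\ell}\le\delta/2$. Apply Lemma 3. ∎

## Appendix E. Proofs of the results for RALEX

*Proof of Theorem 4.* Fix $a$ and let $z=e^{-g(a)^2/2}$, so that $1-z\ge g(a)^2/4$. At each block start $s$, (9) gives

$$
\mathbb E\big[z^{\varphi_{s+\tau}(a)}\mid\mathcal F_s\big]\le z^{\varphi_s(a)}\big(1-(1-z)\kappa(a)\big)\le z^{\varphi_s(a)}e^{-\kappa(a)g(a)^2/4}.
$$

Iterating over the blocks up to $T_{\rm nom}$ and summing over arms gives $M_{T_{\rm nom}}\le ne^{-5\ell}$. Since $ne^{-\ell}\le\delta/2$, Lemma 3 proves (8).

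For the last assertion, let $P\triangleq U_{s+1}\cdots U_{s+\tau}$. Because $U_t\Pi=\Pi U_t=\Pi^2=\Pi$, we have

$$
P-\Pi=(U_{s+1}-\Pi)\cdots(U_{s+\tau}-\Pi).
$$

The factors have norms $1-\gamma_t$, so (1) and the assumption on $\tau$ give $\|P-\Pi\|\le e^{-\rho\gamma(\tau-W)}\le\pi_*/2$. Applying $P-\Pi$ to the indicator of $a$, whose norm is $\sqrt{\pi(a)}$, yields

$$
|P(x,a)-\pi(a)|\le\tfrac12\sqrt{\pi_*\pi(a)}\le\pi(a)/2\qquad\text{for all }x.
$$

Given the entire past, each RALEX transition has at least $\varepsilon_0$ times its canonical probability. Multiplying along a path and summing over the paths that end at $a$ gives

$$
\Pr(a_{s+\tau}=a\mid\mathcal F_s)\ge\varepsilon_0^\tau P(a_s,a)\ge\varepsilon_0^\tau\pi(a)/2 .\qquad\blacksquare
$$

*Proof of Theorem 3.* By (2), $2\log(1/\pi_*)\ge\log(2/\pi_*)$. Hence Theorem 4 applies with $t_0=0$, $\tau=\tau_0$, and $\kappa(a)=\vartheta_0\pi(a)$. ∎
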